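# On the equivalence problem for Smooth Neural Networks and Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two neural networks are equivalent if they compute the same function. We prove that equivalence is decidable in randomized polynomial time, with one-sided error, for networks of any depth with rational weights that are built from sums, products, softmax attention, and the sigmoid, tanh, SiLU and GELU activations. The only hypothesis, which can itself be tested, is that no activation input or difference of attention scores is a nonzero constant. When layer normalization is added, polynomially many exact arithmetic operations suffice. The results are obtained by showing that the functions involved have unique minimal representations, and that only short relations between exponents are relevant to them.

## 1 Introduction

Neural networks are routinely rewritten before they are run. Compilers fuse and reorder their layers, and automatic search now proposes rewritings that nobody has checked by hand [2]. Each rewriting raises the question of whether the new network computes the same function as the old one. Numerical tests cannot settle this. If $\sigma$ is the sigmoid, then $(\sigma(x)/2)^{2^s}$ takes $O(s)$ operations, is never zero, and is everywhere smaller than $2^{-2^s}$.

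For piece-wise linear activations, Valluri and Campbell [1] used the Tarski–Seidenberg theorem to show that equivalence classes are semialgebraic. More is now known about these classes [3, 4], but deciding equivalence is coNP-complete [5]. Smooth activations and attention take us outside semialgebraic geometry. The first-order theory of the real exponential field is known to be decidable only under Schanuel's conjecture [6], and the verification of sigmoid networks is tied to that problem [7]. Equivalent feed-forward tanh networks can be described by matching their neurons [8, 9], but this description fails once products or attention are present.

There are three lines of algorithmic work.

- Symbolic methods reduce identities between elementary functions to identities between constants [10], for which Richardson's test terminates under Schanuel's conjecture [11]. They come with no polynomial time bound.
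- Power series methods give a doubly exponential bound when there is an expansion point with rational data [12].
- Evaluation over finite fields goes back to Martin [13] and Gonnet [14]. The closest work to ours is that of Li and Wu [15], whose black-box test is used in the Mirage compiler [2]. It allows at most one exponential on each path, and its soundness with high probability rests on a conjecture.

Two consecutive attention layers are already outside the scope of [15]. To our knowledge, no polynomial time test was known for nested exponentials.

In this paper we give such a test for any depth of nesting. It reads the description of the network, and it needs no conjecture unless some activation input or difference of attention scores is a nonzero constant. The key idea has a parallel in [1]: clear denominators, then use the uniqueness of minimal representations to turn an identity of functions into a matching of terms. Our expressions have exponentially many terms. However, the matching is determined by the short integer relations among the exponents, and lattice reduction finds these without expanding anything.

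In section 2 we prove the independence statement behind uniqueness. In section 3 we define our networks and clear their denominators. In section 4 we characterize equivalence by a semialgebraic condition. In section 5 we show how to test that condition, and prove the main result, Theorem 5.4.

## Acknowledgements

Besides the semialgebraic view of equivalence in [1], this work borrows several ideas. Proposition 2.3 without the normal distribution function is Ax's theorem [16]. Its proof follows Ax, with an extra differentiation in the spirit of [18]. That a polynomial of bounded degree sees only short multiplicative relations is familiar from the study of subvarieties of tori [19]. Richardson [11] used integer relation algorithms on exponents to test constants. Evaluating at huge integers modulo a random prime comes from [20, 21], and Lemma 5.3 adapts the method of Frank and Tardos [22].

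## 2 Algebraic Independence

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be non-empty, open and connected. Let $F$ be the field of fractions of the real analytic functions on $\Omega$. The elements of $F$ killed by all the partial derivatives $\partial_i$ are the real numbers.

We use the Kähler differentials of $F$ over $\mathbb R$; see [16, 17]. Elements of $F$ are algebraically independent over $\mathbb R$ exactly when their differentials are linearly independent over $F$. Thus $dx$ and $d(e^x)$ are independent, unlike in calculus. Each $\partial_i$ defines a linear functional $dh\mapsto\partial_ih$ and a Lie derivative
$$\mathcal L_i(g\,dh)=(\partial_ig)\,dh+g\,d(\partial_ih).$$

**Theorem 2.1** (Ax [16], Rosenlicht [17]). *Let $\beta_1,\dots,\beta_s\in\mathbb R$ be linearly independent over $\mathbb Q$, let $h_1,\dots,h_s\in F$ be nonzero, and let $h\in F$. If $\sum_l\beta_l\,dh_l/h_l+dh=0$, then every $h_l$ is algebraic over $\mathbb R$, and hence constant.*

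**Theorem 2.2** (Lindemann–Weierstrass [23]). *The exponentials of distinct algebraic numbers are linearly independent over $\mathbb Q$.*

*Schanuel's conjecture* asserts that if $b_1,\dots,b_s\in\mathbb C$ are linearly independent over $\mathbb Q$, then $\mathbb Q(b_1,\dots,b_s,e^{b_1},\dots,e^{b_s})$ has transcendence degree at least $s$. We use it only where we say so.

Let $\Phi$ be the standard normal distribution function.

**Proposition 2.3.** *Let $v_1,\dots,v_m,z_1,\dots,z_r$ be analytic on $\Omega$. Suppose that the $v_j$ are linearly independent over $\mathbb Q$ modulo constants, that the $z_i$ are non-constant, and that $z_i\ne\pm z_l$ for $i\ne l$. Then $\mathbb R(x,v,z,e^v,\Phi(z))$ has transcendence degree at least $n+m+r$ over $\mathbb R$.*

*Proof.* We may assume that each $z_i^2$ is a rational combination of the $v_j$ plus a constant. Otherwise append $z_i^2$ to the $v_j$. This raises $m$ by one and the transcendence degree by at most one.

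For analytic $v$ put $\theta(v)=d(e^v)/e^v-dv$. The map $\theta$ is $\mathbb Q$-linear and kills constants. Put
$$Y_i=e^{-z_i^2/2},\qquad g_i=\sqrt{2\pi}\,\Phi(z_i),$$
$$\Theta_i=\theta(-z_i^2/2)=\frac{dY_i}{Y_i}+z_i\,dz_i,\qquad \eta_i=dg_i-Y_i\,dz_i-g_i\Theta_i.$$
Call a form *flat* if all the functionals and Lie derivatives above kill it. Using $\partial e^v=e^v\partial v$ and $\partial g_i=Y_i\,\partial z_i$, one checks that $\theta(v)$ and $\eta_i$ are flat. For instance,
$$\mathcal L\eta_i=(\partial z_i)\,(dY_i+z_iY_i\,dz_i-Y_i\Theta_i)=0.$$
Their exterior derivatives are
$$d\theta(v)=0,\qquad d\eta_i=\Theta_i\wedge\eta_i.\tag{1}$$
If a flat form is a combination of linearly independent flat forms, then the coefficients are real, as we see by applying the Lie derivatives.

It suffices to show that the $\theta(v_j)$ and the $\eta_i$ are linearly independent over $F$. Indeed, applying the functionals shows that they then remain independent after $dx_1,\dots,dx_n$ are added. All these $n+m+r$ forms lie in the span of the differentials of our field, since each $Y_i$ is algebraic over it.

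*The $\theta(v_j)$ are independent.* Otherwise $\sum b_j\theta(v_j)=0$ with real $b_j$, not all zero. Write $b_j=\sum_l\beta_ln_{lj}$ with integers $n_{lj}$ and $\mathbb Q$-independent reals $\beta_l$. By Theorem 2.1 each $\exp(\sum_jn_{lj}v_j)$ is constant. So all $n_{lj}$ vanish, a contradiction.

*The whole family is independent.* Otherwise one of the $\eta$'s, which we relabel $\eta_0$, satisfies
$$\eta_0=\sum_{i\in I}c_i\eta_i+\vartheta.\tag{2}$$
Here $0\notin I$, the $\theta(v_j)$ together with the $\eta_i$ for $i\in I$ are independent, the $c_i$ are nonzero reals, and $\vartheta$ is a real combination of the $\theta(v_j)$. Differentiating (2) by means of (1) gives
$$\sum_{i\in I}c_i(\Theta_0-\Theta_i)\wedge\eta_i+\Theta_0\wedge\vartheta=0.$$
Every $\Theta_i$ is a nonzero rational combination of the $\theta(v_j)$. Therefore $\Theta_i=\Theta_0$ for $i\in I$, and $\vartheta=b\Theta_0$ for a real $b$. It follows that $z_i^2=z_0^2+\alpha_i$ with $\alpha_i$ real, and $\alpha_i\neq0$ because $z_i\ne\pm z_0$.

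Set $h=(g_0-\sum_Ic_ig_i+b)/Y_0$. Dividing (2) by $Y_0$ gives
$$dh=\Big(z_0h+1-\sum_{i\in I}c_ie^{-\alpha_i/2}\frac{z_0}{z_i}\Big)dz_0.$$
Thus $h$ is algebraic over $\mathbb R(z_0)$, and the bracket is its derivative with respect to $z_0$. Take the normalized trace down to $\mathbb R(z_0)$, which commutes with this derivation. Each $1/z_i$ has trace zero, since $z_0^2+\alpha_i$ is not a square in $\mathbb R(z_0)$. We obtain a rational function $\bar h$ with $\bar h'-z_0\bar h=1$.

This is impossible. A complex pole of $\bar h$ would give a pole on the left, and for a polynomial $\bar h$ the left side is zero or has positive degree. ∎

**Example 2.4.** The functions $x,\ e^x,\ e^{e^x},\ \Phi(x),\ \Phi(x+1)$ are algebraically independent. The identity $\Phi(x)+\Phi(-x)=1$ shows why the condition on signs is needed.

## 3 Smooth Neural Networks

Put $\rho(u)=\Phi(-u)/\Phi(u)$. Then $\rho>0$, $\rho(-u)=1/\rho(u)$ and $\Phi=1/(1+\rho)$.

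**Definition 3.1.** A *circuit* on $\Omega$ is a finite sequence of nodes. Each node is an input $x_i$, a rational constant, the sum or product of two earlier nodes, or one of $1/u$, $\sqrt u$, $e^u$, $\rho(u)$ for an earlier node $u$. Throughout $\Omega$, arguments of reciprocals must be nonzero and radicands must be positive. The nodes $e^u$ and $\rho(u)$ are called *gates*. A circuit without square roots is *root-free*. The *size* of a circuit is the bit length of its description.

**Definition 3.2.** A *network* is a circuit on $\mathbb R^n$ obtained from inputs and rational constants by sums, products and the two operations
$$\frac1{1+\varphi(z_1)+\dots+\varphi(z_m)},\qquad\frac1{\sqrt{c+z_1^2+\dots+z_m^2}},$$
where $\varphi\in\{\exp,\rho\}$, $m\geq0$, and $c>0$ is rational. We call these *gating blocks* and *normalization blocks*.

**Example 3.3.** The sigmoid $\sigma$ and the function $\Phi$ are gating blocks. So is a softmax coordinate
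$$\frac{e^{s_1}}{\sum_ie^{s_i}}=\frac1{1+\sum_{i>1}e^{s_i-s_1}}.$$
From these we get $\tanh z=2\sigma(2z)-1$, $\mathrm{SiLU}(z)=z\sigma(z)$ and $\mathrm{GELU}(z)=z\Phi(z)$. Normalization blocks give LayerNorm and RMSNorm with a positive stabilizing constant.

Consider a transformer with these components and rational constants, acting on $\ell$ real token vectors. It is a network of size polynomial in $\ell$ and in the length of its description. The same holds for an LSTM unrolled for $\ell$ steps.

Two networks with outputs $(f_i)$ and $(f_i')$ are *equivalent* if $f=\sum_i(f_i-f_i')^2$ is identically zero. So it is enough to study one circuit with one output $f$.

**Definition 3.4.** A gate is *frozen* if its argument is a nonzero constant function. A network or root-free circuit is *admissible* if at least one of the following holds.

- (a) It is a network with no frozen gate.
- (b) The arguments of all its gates vanish at a common point of $\Omega$.
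- (c) All its gates are exponentials, and Schanuel's conjecture is true.

Case (a) allows arbitrary biases, and it holds for the combination $f$ of two networks exactly when it holds for each. Case (b) allows free use of exponentials and division. It is the typical situation for a compiler, where the weights are among the inputs and setting them to zero makes every gate argument vanish.

Number the gates $1,\dots,k$ in order; we may assume $k\ge1$. Let $u_j(x)$ be the argument of gate $j$, let $y_j(x)>0$ be its value, and put $u_{k+1}=f$. Replacing each gate by a new variable $y_j$ turns $u_j$ into an algebraic expression $U_j(x,y_1,\dots,y_{j-1})$, its *lift*. In a network all lifts are analytic for $x\in\mathbb R^n$ and positive $y$.

A *program* is a sequence of operations $+,-,\times,\sqrt{\ }$ starting from variables and the constant $1$.

**Lemma 3.5.** *Given a network or root-free circuit and $j\le k+1$, one can construct in polynomial time a program computing functions $W_1,\dots,W_j$ that are analytic on $\mathbb R^n\times\mathbb R_{>0}^{j-1}$ and satisfy*
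$$W_i(x,y(x))=M(x)\,u_i(x)\quad\text{on }\Omega$$
*for a common positive function $M$. If the circuit is root-free, so is the program.*

*Proof.* Represent the lift of each node by a pair $(N,M)$ of numerator and denominator. Variables have denominator $1$, and rational constants are written with positive denominator. For sum, product, reciprocal and square root use
$$(NM'+N'M,\ MM'),\quad(NN',\ MM'),\quad(NM,\ N^2),\quad(\sqrt{NM},\ M).$$
By induction, denominators and radicands are positive at each point $(x,y(x))$. In a network they are positive for all $x$ and all positive $y$. In a root-free circuit everything is a polynomial. If $(N_i,M_i)$ represents $U_i$, take $W_i=N_i\prod_{l\le j,\,l\ne i}M_l$. ∎

Let $\tau\ge1$ be the greatest length of these $k+1$ programs, and put
$$D=4^\tau.$$
For a given $j$ and $a\in\mathbb Z^j$, write $G_a=\sum_ia_iW_i$. It will matter that the degree bound below does not depend on $a$.

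**Lemma 3.6.** *For $a\neq0$ there is an identity $\sum_{i=0}^\nu P_iG_a^i=0$ with $P_i\in\mathbb Z[x,y_1,\dots,y_{j-1}]$ and $P_\nu=1$. Each $P_i$ has degree at most $D$, and has modulus at most $(4\|a\|_1)^D$ on the closed complex unit polydisc. In the root-free case $\nu=1$ and $P_0=-G_a$.*

*Proof.* Adjoin the square roots of the program formally to $\mathbb Z[x,y]$. The resulting algebra is a free module of rank $\nu\le2^\tau$. Take the characteristic polynomial of multiplication by $G_a$. It vanishes at $G_a$ by the Cayley–Hamilton theorem.

Specialize $(x,y)$ to a complex point whose coordinates have modulus at most $R$, where $R\ge2$. Every eigenvalue is then the value of $G_a$ for some choice of complex square roots. Each step of the program at most squares the bound on the values, so the eigenvalues have modulus at most $\|a\|_1R^{2^\tau}$. Hence
$$|P_i|\le\big(2\|a\|_1R^{2^\tau}\big)^\nu\le(2\|a\|_1R)^D.$$
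Letting $R\to\infty$ bounds the degree, and $R=2$ gives the other bound. ∎

## 4 Characterizing Equivalent Smooth Networks

In this section we fix an admissible circuit. We show that its gates may be treated as free variables, subject only to a few monomial equations. We write $a\cdot u=\sum a_iu_i$ and $y^a=\prod y_i^{a_i}$, and $\mathbf e_i$ denotes a standard basis vector.

**Definition 4.1** (Relevant relation). Let $j\le k$. A nonzero $a\in\mathbb Z^j$ is a *candidate* if it is supported on exponential gates, or if it equals $\mathbf e_i\pm\mathbf e_l$ for $\rho$-gates $i$ and $l$, possibly equal. A candidate with $a\cdot u\equiv0$ is a *relation*. A relation is *relevant* if $\|a\|_\infty\le D$, and *redundant* otherwise.

A subspace $L\subset\mathbb Q^j$ is *complete* if it contains all relevant relations in $\mathbb Z^j$. It is *exact* if it is complete and is spanned by relations. We put
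$$Z_L=\{(x,y)\in\mathbb R^n\times\mathbb R_{>0}^j:\ y^a=1\text{ for all }a\in L\}.$$

Taking logarithms of $y$ shows that $Z_L$ is a connected analytic manifold. Every relation satisfies $y(x)^a\equiv1$. So for exact $L$, the set $Z_L$ contains the graph
$$\Gamma_j=\{(x,y_1(x),\dots,y_j(x)):x\in\Omega\}.$$

**Example 4.2.** For any subnetworks $g$ and $h$,
$$(1+\tanh g\,\tanh h)\tanh(g+h)\equiv\tanh g+\tanh h.$$
No matching of single neurons explains this identity. It comes from the relevant relation $(1,1,-1)$ among the arguments $g,h,g+h$. In contrast, $s$ squarings produce the arguments $x$ and $2^{2^s}x$. Their relation has exponentially many digits, and for large $s$ it is redundant.

Let $V$ be the $\mathbb Q$-span of the arguments of the exponential gates. Let $V_0$ be its subspace of constants, and let $v_1,\dots,v_m$ be a basis of a complement. Let $z_1,\dots,z_r$ represent the non-constant arguments of $\rho$-gates up to sign. Put
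$$t=(e^{v_1},\dots,e^{v_m},\rho(z_1),\dots,\rho(z_r)).$$
In each case of Definition 3.4, a constant argument of a $\rho$-gate is zero. Hence
$$y_j=e^{c_j}t^{q_j},\qquad c_j\in V_0,\quad q_j\in\mathbb Q^{m+r},\tag{3}$$
where $c_j=0$ for $\rho$-gates, and $q_j=0$ only if $u_j$ is constant.

**Lemma 4.3.** *The coordinates of $x$ and $t$ are algebraically independent over $\mathbb R$.*

*Proof.* Every node is algebraic over $\mathbb Q(x,y)$, and so over $\mathbb R(x,t)$ by (3). The field of Proposition 2.3 is therefore algebraic over $\mathbb R(x,t)$, which has $n+m+r$ generators. ∎

The next lemma removes the need for Schanuel's conjecture in case (a). Its proof pushes every softmax to a hard maximum, in a way that no actual input need achieve.

**Lemma 4.4.** *The numbers $e^c$, for $c\in V_0$, are linearly independent over $\mathbb Q$.*

*Proof.* In case (b) we have $V_0=0$.

In case (a), by Theorem 2.2 it suffices to show that every $c\in V_0$ is algebraic. Write $c=\sum_ja_ju_j$ with rational $a_j$. For a free variable $T\in\mathbb R_{>0}^{m+r}$ put
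$$\Psi(x,T)=\sum_ja_jU_j\big(x,e^{c_1}T^{q_1},\dots,e^{c_{j-1}}T^{q_{j-1}}\big)-c.$$
This function is analytic on $\mathbb R^n\times\mathbb R_{>0}^{m+r}$, is algebraic over $\mathbb R(x,T)$, and vanishes when $T=t(x)$. If it were nonzero, it would satisfy an equation $\sum_i Q_i\Psi^i=0$ with $Q_i\in\mathbb R[x,T]$ and $Q_0\ne0$. Then $Q_0(x,t(x))\equiv0$, contrary to Lemma 4.3. So $\Psi\equiv0$.

Choose reals $\lambda_l$ that are linearly independent over $\mathbb Q$. Set $x=0$ and $T_l=e^{\lambda_ls}$, and let $s\to\infty$. If $q_j\ne0$, then $e^{c_j}T^{q_j}$ tends to $0$ or $\infty$. If $q_j=0$, then $u_j$ is constant. It is zero because no gate is frozen, so $e^{c_j}T^{q_j}=1$. The lift of every gating block therefore has a rational limit. Sums, products and normalization blocks are continuous and preserve real algebraic numbers. Thus each $U_j$ has an algebraic limit, and $\Psi\equiv0$ shows that $c$ is algebraic.

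In case (c), let $b_1,\dots,b_s$ be a basis of $V_0$, and put $K=\mathbb Q(e^{b_1},\dots,e^{b_s})$. By (3), every node is algebraic over $K(x,t)$, and hence so is each $b_l$. Take a nonzero equation for $b_l$ over $K[x,t]$. By Lemma 4.3 the coefficient of each monomial in $x,t$ vanishes separately, so $b_l$ is algebraic over $K$. Schanuel's conjecture now makes the $e^{b_l}$ algebraically independent. The numbers $e^c$ are distinct monomials in them with rational exponents, and so are linearly independent. ∎

**Theorem 4.5** (Unique minimal representation). *The functions $x^\gamma e^ct^q$, for distinct triples $(\gamma,c,q)\in\mathbb N^n\times V_0\times\mathbb Q^{m+r}$, are linearly independent over $\mathbb Q$. Consequently, if $P\in\mathbb Z[x,y_1,\dots,y_j]$ has degree at most $D$ and vanishes on $\Gamma_j$, then it vanishes on $Z_L$ for every complete $L\subset\mathbb Q^j$.*

*Proof.* By Lemma 4.3, after taking a common denominator for the exponents, distinct monomials $x^\gamma t^q$ are linearly independent over $\mathbb R$. Lemma 4.4 then gives the first claim.

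By (3), each monomial $x^\gamma y^a$ of $P$ determines a triple. Group the monomials by their triples. The first claim shows that the coefficients in each group sum to zero. It remains to see that the monomials of a group agree on $Z_L$.

Two such monomials have the same $\gamma$. Their $y$-exponents differ by a vector $b\in\mathbb Z^j$ with
$$\|b\|_\infty\le D,\qquad\sum b_ic_i=0,\qquad\sum b_iq_i=0.$$
Split $b=b'+b''$ into its parts on exponential gates and on $\rho$-gates. These involve disjoint coordinates of $t$. So $b'\cdot u\equiv0$, and $b'$ is zero or a relevant relation.

For each $z_l$, the entries of $b''$ at gates with argument $z_l$ have the same sum as those at gates with argument $-z_l$. All remaining $\rho$-gates have argument zero. Hence $b''$ is a rational combination of relations $\mathbf e_i\pm\mathbf e_{i'}$ in $\mathbb Z^j$, which are relevant since $D\geq2$. Therefore $b\in L$. ∎

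To handle square roots we pass from polynomials to the functions $G_a$.

**Lemma 4.6.** *Let $L\subset\mathbb Q^{j-1}$ be a subspace, let $\Gamma\subset Z_L$, and let $a\in\mathbb Z^j$ be nonzero. Suppose that each $P_i$ of Lemma 3.6 that vanishes on $\Gamma$ vanishes on $Z_L$. If $G_a$ vanishes on $\Gamma$, then it vanishes on $Z_L$.*

*Proof.* Suppose that $G_a$ is not identically zero on $Z_L$. Let $i$ be the least index for which $P_i$ is not identically zero there; it exists since $P_\nu=1$. Analytic functions on $Z_L$ form an integral domain, so we may cancel $G_a^i$ and get
$$P_i+P_{i+1}G_a+\dots+P_\nu G_a^{\nu-i}=0\quad\text{on }Z_L.$$
Then $P_i$ vanishes on $\Gamma$, and so on $Z_L$, a contradiction. ∎

**Theorem 4.7.** *Let $j\le k+1$, let $a\in\mathbb Z^j$ be nonzero, and let $L\subset\mathbb Q^{j-1}$ be exact. Then*
$$a\cdot u\equiv0\quad\Longleftrightarrow\quad G_a\text{ vanishes on }Z_L.$$
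*For a root-free circuit, the forward implication holds for every complete $L$.*

*Proof.* By Lemma 3.5, the left side says that $G_a$ vanishes on $\Gamma_{j-1}$. For exact $L$ this graph lies in $Z_L$, which gives the backward implication. The forward one follows from Lemma 3.6, Theorem 4.5 and Lemma 4.6. In the root-free case $G_a$ is itself an integer polynomial of degree at most $D$, so Theorem 4.5 applies directly. ∎

**Remark 4.8.** The right side is a first-order sentence about the real field, with no exponential and no $\Phi$. So the Tarski–Seidenberg theorem applies, as it does in [1]. Testing every candidate with entries at most $D$, for $j=1,2,\dots$ in turn, already decides whether $f\equiv0$. We now remove both the quantifiers and the enumeration.

## 5 Deciding Equivalence

Put $C=2kD$ and $B=k2^kC$. These numbers have polynomially many digits. Every subspace below is given by spanning integer vectors with $\|a\|_1\le B$, so bit lengths do not grow from one stage to the next.

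We first replace $Z_L$ by a single point whose coordinates are powers of two.

**Lemma 5.1.** *Given $L\subset\mathbb Q^{j-1}$, one can compute in polynomial time an integer $h>0$ and a vector $\mu\in\mathbb Z^{n+j-1}$ such that the point $\xi_L=(2^{h\mu_i})_i$ lies in $Z_L$ and has the following property. For $0<\|a\|_1\le B$, we have $G_a(\xi_L)=0$ if and only if $G_a$ vanishes on $Z_L$.*

*Proof.* We twice use the following fact: a nonzero integer Laurent polynomial whose coefficients are smaller in modulus than an integer $E$ does not vanish at $E$. Otherwise $E$ would divide its lowest nonzero coefficient.

Compute an integer basis $\mu^{(1)},\mu^{(2)},\dots$ of $\mathbb Q^n\times L^\perp$, and put
$$E=1+D\max_l\|\mu^{(l)}\|_1,\qquad\mu=\sum_lE^l\mu^{(l)},\qquad h=1+D\lceil\log_2(4B)\rceil.$$
Then $\xi_L\in Z_L$. If $b$ is an integer vector with $\|b\|_\infty\le D$ and $\mu\cdot b=0$, the fact gives $\mu^{(l)}\cdot b=0$ for all $l$. So $b\in0\times L$.

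Let $P$ be one of the $P_i$ of Lemma 3.6, and put $Q(T)=P(T^{\mu_1},T^{\mu_2},\dots)$. The coefficients of $Q$ are bounded by its maximum on the unit circle, and so by $(4B)^D<2^h$. Hence $P(\xi_L)=Q(2^h)=0$ implies $Q=0$. Monomials of $P$ that give the same power of $T$ have exponents differing by an element of $0\times L$, so they agree on $Z_L$. Thus $Q=0$ implies that $P$ vanishes on $Z_L$. Now apply Lemma 4.6 with $\Gamma=\{\xi_L\}$. ∎

**Lemma 5.2.** *Given a basis of an integer lattice of rank at most $k$, one can compute in polynomial time linearly independent lattice vectors of length at most $2^kC$ whose span contains every lattice vector of length at most $C$.*

*Proof.* The LLL algorithm [24] computes in polynomial time a basis $b_1,b_2,\dots$ whose Gram–Schmidt vectors satisfy $|b_i|^2\le2^{l-1}|b_l^*|^2$ for $i\le l$. Return $b_1,\dots,b_l$, where $l$ is the last index with $|b_l^*|\le C$, or return nothing if there is no such index. A lattice vector whose last nonzero coefficient has index $i$ has length at least $|b_i^*|$. This proves the claim about the span. ∎

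By *exact arithmetic* we mean that $+,-,\times,\div,\sqrt{\ }$ and comparison of real numbers each cost one step.

**Lemma 5.3.** *Let $w\in\mathbb R^{k'}$ with $k'\le k$. In polynomially many steps of exact arithmetic one can find integer vectors $a$ with $\|a\|_1\le B$ and $a\cdot w=0$ whose span contains the set*
$$\mathcal A=\{a\in\mathbb Z^{k'}:\|a\|_\infty\le D,\ a\cdot w=0\}.$$

*Proof.* We keep a subspace $S\supset\mathcal A$ of $\mathbb R^{k'}$, with a basis of integer vectors satisfying $\|a\|_1\le B$. We start with the standard basis. Let $w'$ be the orthogonal projection of $w$ onto $S$. If $w'=0$, return the basis.

Otherwise scale $w'$ so that $\|w'\|_\infty=1$. Put $K=3(kB)^k$, and find $\tilde w=\lfloor Kw'\rfloor$ by binary search. Let $A$ be an integer matrix with kernel $S$. Apply Lemma 5.2 to the lattice
$$\{(a,\ a\cdot\tilde w,\ KAa):a\in\mathbb Z^{k'}\}.$$
For $a\in\mathcal A$ we have $Aa=0$ and $|a\cdot\tilde w|\le\|a\|_1\le kD$, so its lattice vector has length at most $C$. The first components $a$ of the returned vectors therefore span a subspace containing $\mathcal A$. Each of them satisfies $\|a\|_1\le B$ and $|a\cdot w'|\le2B/K$, and lies in $S$ because $K>B$.

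Let $X$ be the matrix with these rows. Since $\det XX^{\mathsf T}\ge1$ and $\|X\|\le kB$, its singular values are at least $(kB)^{1-k}$. If its rows spanned $S$, we would have
$$(kB)^{1-k}\le\|Xw'\|_2\le2kB/K,$$
contrary to the choice of $K$. So we may replace $S$ by the smaller subspace that they span. This happens at most $k$ times. ∎

**Theorem 5.4.** *Let $f$ be the output of an admissible circuit.*

1. *For root-free circuits, there is a randomized polynomial time algorithm that always answers "zero" if $f\equiv0$, and otherwise answers "nonzero" with probability at least $1/2$.*
2. *For networks, with normalization allowed, whether $f\equiv0$ can be decided deterministically in polynomially many steps of exact arithmetic. It can also be decided by a Turing machine in polynomial space.*

*Proof.* We begin with (2). Start with the zero space $L_0$, which is exact. At stage $j$, compute
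$$w=(W_1,\dots,W_j)(\xi_{L_{j-1}})$$
by repeated squaring and the program of Lemma 3.5. If $L_{j-1}$ is exact, Theorem 4.7 and Lemma 5.1 give
$$a\cdot w=0\iff a\cdot u\equiv0\qquad\text{for all }a\in\mathbb Z^j\text{ with }\|a\|_1\le B.\tag{4}$$
For $j\le k$, let $L_j$ be spanned by two sets of vectors:

- those returned by Lemma 5.3 for the coordinates of $w$ at exponential gates;
- the candidates $a=\mathbf e_i\pm\mathbf e_l$ at $\rho$-gates for which $a\cdot w=0$.

By (4), $L_j$ is exact. At stage $k+1$, answer "zero" if and only if $w_{k+1}=0$. This is correct by (4) with $a=\mathbf e_{k+1}$.

Every real number used is the result of polynomially many arithmetic operations and square roots. Each comparison is thus an existential sentence over the reals of polynomial length, and such sentences are decidable in polynomial space [25].

For (1), the $W_i$ are integer polynomials, so $w$ has entries in $\mathbb Z[1/2]$. At each stage choose a fresh random odd prime $p$, and compute $w$ modulo $p$ only. Make all tests for zero modulo $p$. In place of Lemma 5.3, apply Lemma 5.2 to the lattice of integer vectors $a$ that are supported on exponential gates and satisfy $a\cdot w\equiv0\pmod p$. The returned vectors again satisfy $\|a\|_1\le B$.

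*A zero function is never rejected.* We claim that every $L_j$ is complete, whichever primes are drawn. Suppose $L_{j-1}$ is complete. By the last sentence of Theorem 4.7, $a\cdot u\equiv0$ implies $a\cdot w=0$, and so the same holds modulo $p$. A relevant relation has length at most $C$, so it belongs to $L_j$. At the last stage the same reasoning shows that $f\equiv0$ implies $w_{k+1}=0$.

*A nonzero function is usually detected.* Call $p$ *bad* at stage $j$ if it divides the numerator of some nonzero $a\cdot w$ with $\|a\|_1\le B$. If no bad prime is drawn, then by induction each $L_j$ is exact and (4) holds modulo $p$. In that case the answer is correct.

To count bad primes, put $\Delta=D\|\mu\|_\infty$. By the proof of Lemma 5.1, $a\cdot w$ is the value at $2^h$ of an integer Laurent polynomial with exponents in $[-\Delta,\Delta]$ and coefficients smaller than $2^h$ in modulus. Its numerator therefore has modulus below $2^{h(2\Delta+1)}$. So there are at most
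$$(2B+1)^{k+1}\,h\,(2\Delta+1)$$
bad primes, and this number has polynomially many digits.

By Chebyshev's estimate, a uniform random odd prime of suitable polynomial length is bad with probability at most $1/(4k+4)$. We find one by testing polynomially many random integers for primality [26]. This fails with probability at most $1/(4k+4)$, and on failure we answer "zero". Over the $k+1$ stages the total error probability is at most $1/2$. ∎

**Corollary 5.5.** *For networks with no frozen gate and no normalization block, equivalence is decidable in randomized polynomial time, and equivalent networks are never rejected. With normalization blocks, it is decidable within the bounds of Theorem 5.4(2). Whether a network has a frozen gate is decidable within the same respective bounds, with two-sided error in the randomized case.*

*Proof.* For equivalence, apply Theorem 5.4 to the sum of the squared differences of the outputs. For the last claim, examine the gates in order. If none of the first $j-1$ gates is frozen, then the networks computing $u_j(x)$ and $u_j(x)-u_j(x')$ satisfy (a). Gate $j$ is frozen exactly when the second is identically zero and the first is not. Repeating each test makes the total error small. ∎

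## 6 Conclusion and Further Study

We have shown that an identity between smooth networks is equivalent to an algebraic identity, in which the gates are free variables bound by their relevant relations. These relations can be found one gate at a time. For networks without frozen gates or normalization, this places equivalence in coRP, in contrast with the coNP-complete problem for ReLU networks. The same algorithm tests circuits with arbitrarily nested exponentials and divisions. It does so unconditionally when the exponents have a common zero, and in all cases under Schanuel's conjecture.

Two of the restrictions meet known barriers. Arithmetic circuits are networks, so removing the randomness would derandomize polynomial identity testing and imply circuit lower bounds [27]. Frozen gates allow constants such as $\sigma(\sigma(1))$, which to our knowledge has not even been proved irrational.

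Two further questions remain. For networks with normalization, our polynomial bound counts exact arithmetic operations, and we do not know a polynomial bound on bit operations. Our test also treats one context length at a time. It would be interesting to bound the shortest context on which two inequivalent transformers differ.
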